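# A Short Proof That Finite-Sample and Asymptotically Minimax Robust Tests Coincide

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives an elementary proof of a theorem of Gül, according to which a finite-sample minimax robust test, if there is one, is also the solution of the asymptotic minimax problem. The original proof passes through the Huber–Strassen characterization of least favorable distributions by $f$-divergences. Here, that characterization is replaced by one application of the weighted arithmetic–geometric mean inequality. No convexity, compactness, common support or moment condition is required. The case of equality removes the uniqueness hypothesis of the original theorem: every maximizer of the $u$-affinity is least favorable at every sample size. A total variation example shows that uniqueness can indeed fail.

**Index Terms.** Hypothesis testing, minimax robustness, least favorable distributions, $u$-affinity.

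## I. Introduction

A robust test has to decide between two hypotheses whose distributions are only known to lie in uncertainty classes $\mathscr G_0$ and $\mathscr G_1$. For some classes, one pair of least favorable distributions (LFDs) yields a likelihood ratio test that is minimax at every sample size. Such a test is called finite-sample minimax robust (FMR). An asymptotically minimax robust (AMR) test is only required to control the error exponents. In the design procedure of [1], its LFDs are found from

$$
\min_{u\in(0,1)}\ \max_{(G_0,G_1)\in\mathscr G_0\times\mathscr G_1} D_u(G_0,G_1),
\qquad
D_u(G_0,G_1)=\int_\Omega g_1^u g_0^{1-u}\,d\mu, \tag{1}
$$

where $D_u$ is the $u$-affinity.

The main result of Gül [2, Theorems II.6 and II.7] connects the two notions. It states that the LFDs of an FMR test are also those of an AMR test, and that they equal the solution of (1) if the inner maximizer is unique at the minimizing parameter $u^*$. The present paper proves both statements directly from the definitions.

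### A. Related work

Huber [3] described LFDs by a stochastic ordering of the likelihood ratio and showed that this ordering passes from one observation to many. Huber and Strassen [4, Section 6], working with 2-alternating capacities, characterized LFDs as minimizers of smooth $f$-divergences. The proof in [2] invokes this characterization, converts it to the usual form of $f$-divergences by means of [5], and specializes it to $D_u$. The substance of that proof therefore lies in [4].

A second known route compares the Bayes risks $\int\min\{g_0,\lambda g_1\}\,d\mu$ for all $\lambda$, as in the criterion of Fauß and Zoubir [6], and then represents a divergence as a mixture of such risks [5], [7]. In a similar spirit, Poor [8] showed that robustness in risk implies robustness in a distance criterion. A survey is given in [9]. More recently, Gül [10] constructed classes for which one pair maximizes every $D_u$ although no FMR test exists. The existence of an FMR test must thus remain a hypothesis.

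The tools used below are classical. Bounding an affinity by two exponential moments of a test statistic is familiar for $u=1/2$ from the work of Goldenshluger, Juditsky and Nemirovski [11]. For general $u$, Vera-Sigüenza and Esposito [12] start from a maximizer of $D_u$ over convex classes and derive the moment bounds (6) below. Here the argument runs in the opposite direction: the moment bounds follow from Huber's ordering, and they force maximality.

### B. Summary of the paper and its contributions

1. The theorem of [2] is obtained from one pointwise inequality (Theorems II.1–II.3). Capacities, $f$-divergences, mixture representations and minimax theorems are not used.
2. The case of equality removes the uniqueness hypothesis (Theorem II.3). For capacity classes, a statement of this kind goes back to [4]. Here it holds for arbitrary classes that admit an FMR test.
3. It is shown that the maximizer need not be unique for total variation neighborhoods, so that the uniqueness lemma [2, Lemma II.8] does not hold as stated (Proposition III.1).

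### C. Outline of the paper

Section II recalls the definitions and contains the complete proof. Section III presents the example, and Section IV concludes the paper.

### D. Notations

Distributions are written in upper case, and their densities with respect to a $\sigma$-finite measure $\mu$ on $\Omega$ in lower case. A hat marks LFDs, and $\hat D_u=D_u(\hat G_0,\hat G_1)\in[0,1]$. A likelihood ratio function (LRF) of $(G_0,G_1)$ is a measurable $l:\Omega\to[0,\infty]$ that equals $g_1/g_0$ almost everywhere on $\{g_0+g_1>0\}$, where $b/0=\infty$ for $b>0$. Powers and logarithms are extended to $[0,\infty]$ by continuity, and $0\cdot\infty=0$.

## II. Linking Finite-Sample and Asymptotic Minimax Robustness

Let $\mathscr G_0$ and $\mathscr G_1$ be disjoint sets of distributions with densities, and otherwise arbitrary. Under $\mathcal H_j$, the observations $Y_1,\dots,Y_n$ are i.i.d. with some distribution $G_j\in\mathscr G_j$. For a pair $(\hat G_0,\hat G_1)\in\mathscr G_0\times\mathscr G_1$ with LRF $\hat l$, put

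$$
X_k=\log\hat l(Y_k),\qquad S_n=\frac1n\sum_{k=1}^nX_k .
$$

The associated test accepts $\mathcal H_1$ when $S_n\ge t$.

### A. Minimax Robustness Concepts

The following notions are those of [2]. Each inequality is required for all $(G_0,G_1)\in\mathscr G_0\times\mathscr G_1$.

**Definition II.1 (Single-sample and finite-sample minimax robustness).** The test is single-sample minimax robust (SMR) if, for all real $t$,

$$
G_0[\hat l<t]\ge\hat G_0[\hat l<t],\qquad G_1[\hat l<t]\le\hat G_1[\hat l<t]. \tag{2}
$$

It is FMR if the joint likelihood ratio is ordered in the same way, that is, if for all $n\geq 1$ and all real $t$,

$$
G_0[S_n<t]\ge\hat G_0[S_n<t],\qquad G_1[S_n<t]\le\hat G_1[S_n<t]. \tag{3}
$$

Condition (2) is the case $n=1$ of (3). Letting $t\to\infty$ and $t\downarrow0$ in (2) gives $G_0[\hat l=\infty]=G_1[\hat l=0]=0$, so $S_n$ is almost surely well defined. Conversely, (2) implies (3) [3]. This fact is needed only for the example, and its proof is recalled in the Appendix.

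**Definition II.2 (Asymptotic minimax robustness).** The test is AMR if, for a threshold $t$ with

$$
\mathbb E_{G_0}[X_1]<t<\mathbb E_{G_1}[X_1], \tag{4}
$$

the error exponents satisfy

$$
\begin{aligned}
\lim_{n\to\infty}\tfrac1n\log G_0[S_n>t]&\le\lim_{n\to\infty}\tfrac1n\log \hat G_0[S_n>t],\\
\lim_{n\to\infty}\tfrac1n\log G_1[S_n\le t]&\le\lim_{n\to\infty}\tfrac1n\log \hat G_1[S_n\le t].
\end{aligned} \tag{5}
$$

In [2], this definition is made under the assumption that $X_1$ has a finite moment generating function near the origin. The theorems below hold with or without that assumption, if infinite means are allowed in (4).

### B. Relations Between the Two Notions

The first theorem takes the place of the $f$-divergence characterization.

**Theorem II.1 (LFDs maximize every $u$-affinity).** *If $(\hat G_0,\hat G_1)$ satisfies (2), then it maximizes $D_u$ over $\mathscr G_0\times\mathscr G_1$ for every $u\in(0,1)$.*

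*Proof:* Fix $(G_0,G_1)\in\mathscr G_0\times\mathscr G_1$. By (2), for every $s>0$,

$$
G_0[\hat l^{\,u}\ge s]\le\hat G_0[\hat l^{\,u}\ge s],\qquad G_1[\hat l^{\,u-1}>s]\le\hat G_1[\hat l^{\,u-1}>s].
$$

Integration over $s$ gives

$$
\mathbb E_{G_0}[\hat l^{\,u}]\le\mathbb E_{\hat G_0}[\hat l^{\,u}]=\hat D_u,
\qquad
\mathbb E_{G_1}[\hat l^{\,u-1}]\le\mathbb E_{\hat G_1}[\hat l^{\,u-1}]=\hat D_u. \tag{6}
$$

The arithmetic–geometric mean inequality $a^{1-u}b^u\le(1-u)a+ub$, with $a=\hat l^{\,u}g_0$ and $b=\hat l^{\,u-1}g_1$, reads

$$
g_1^ug_0^{1-u}\le(1-u)\,\hat l^{\,u}g_0+u\,\hat l^{\,u-1}g_1 \tag{7}
$$

wherever $0<\hat l<\infty$. Where $\hat l=0$, both sides of (7) vanish if $g_1=0$, and the right side is infinite otherwise. The same is true where $\hat l=\infty$, with $g_0$ in place of $g_1$. Hence (7) holds everywhere, and integrating it yields

$$
D_u(G_0,G_1)\le(1-u)\,\mathbb E_{G_0}[\hat l^{\,u}]+u\,\mathbb E_{G_1}[\hat l^{\,u-1}]\le\hat D_u. \qquad\blacksquare \tag{8}
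$$

**Theorem II.2 (FMR implies AMR).** *An FMR test is AMR with the same LFDs. More precisely, its LFDs attain the inner maximum in (1) for every $u$, condition (4) holds at $t=0$, and (5) holds at every real $t$.*

*Proof:* The first claim is Theorem II.1. Since $\hat G_0\ne\hat G_1$, the strict arithmetic–geometric mean inequality gives $\hat D_u<1$. From $\log x\le x-1$ and (6),

$$
u\,\mathbb E_{G_0}[X_1]\le\hat D_u-1<0,\qquad (u-1)\,\mathbb E_{G_1}[X_1]\le\hat D_u-1<0,
$$

which is (4) at $t=0$. Next, letting the threshold in (3) decrease to $t$ gives

$$
G_0[S_n>t]\le\hat G_0[S_n>t],\qquad G_1[S_n\le t]\le\hat G_1[S_n\le t],
$$

and (5) follows by taking logarithms and limits.

To see that the limits exist, let $p_n$ be any of these four sequences. It vanishes identically if $p_1=0$. Otherwise, independence gives $p_{m+n}\ge p_mp_n>0$, and $n^{-1}\log p_n$ converges to its supremum by Fekete's lemma on superadditive sequences. $\blacksquare$

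**Theorem II.3 (AMR implies FMR whenever an FMR test exists).** *Suppose that an FMR test exists, with LFDs $(\hat G_0,\hat G_1)$ and LRF $\hat l$. Let $(\overline G_0,\overline G_1)$ maximize $D_u$ over $\mathscr G_0\times\mathscr G_1$ for some $u\in(0,1)$, for instance for the minimizing parameter $u^*$ of (1).*

1. *If the maximizer is unique, then $(\overline g_0,\overline g_1)=(\hat g_0,\hat g_1)$ $\mu$-a.e.*
2. *In any case, $\hat l$ is an LRF of $(\overline G_0,\overline G_1)$, and it has the same law under $\overline G_j$ as under $\hat G_j$ for $j=0,1$. Consequently, $(\overline G_0,\overline G_1)$ are LFDs of the same FMR test.*

*Proof:* Part 1 is immediate from Theorem II.1.

For part 2, take $(G_0,G_1)=(\overline G_0,\overline G_1)$ in (8). Its two ends are equal and finite. Hence both inequalities in (6) are equalities, and (7) is an equality $\mu$-a.e.

At a point where $\overline g_0+\overline g_1>0$, equality in (7) forces $\hat l=\overline g_1/\overline g_0$. For $0<\hat l<\infty$, this is the equality condition $a=b$. For $\hat l\in\{0,\infty\}$, it follows from the cases listed after (7). Thus $\hat l$ is an LRF of $(\overline G_0,\overline G_1)$.

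Equality in (6) means that the ordered tail probabilities integrated there agree for almost every $s>0$. Therefore $\overline G_j[\hat l<t]=\hat G_j[\hat l<t]$ for a dense set of $t>0$, and by left continuity for all $t$. It follows that $S_n$ has the same law under $\overline G_j$ as under $\hat G_j$, so (3) holds with $\overline G_j$ in place of $\hat G_j$. $\blacksquare$

*Remark II.1.* Theorem II.2 and part 1 of Theorem II.3 contain [2, Theorems II.6 and II.7]. Without uniqueness, [2, Remark II.2] concludes that some maximizer is least favorable. Part 2 shows that all of them are.

*Remark II.2.* If $\overline g_0+\overline g_1>0$ a.e., the FMR test is recovered from the ratio $\overline g_1/\overline g_0$ alone. Otherwise this ratio is undefined on the common zero set, and $\hat l$ supplies admissible values there.

*Remark II.3.* By Theorem II.1, problem (1) reduces to minimizing $\hat D_u=\mathbb E_{\hat G_0}[\hat l^{\,u}]$. Under the moment assumption of [2], $0<\hat l<\infty$ almost surely under both LFDs. By dominated convergence, $\hat D_u$ is then continuous and tends to $1$ at both ends of $(0,1)$. Since $\hat D_u<1$ in between, a minimizing $u^*$ exists.

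## III. An Example: Total Variation Neighborhoods

Least favorable densities are known not to be unique in general; see [6] for the band model. The following example shows that part 2 of Theorem II.3 is already needed on three points. Let $\Omega=\{1,2,3\}$ carry the counting measure, and let

$$
\mathscr G_j=\Big\{G_j:\ \tfrac12\sum_{y\in\Omega}|g_j(y)-f_j(y)|\le0.1\Big\},
\qquad f_0=(0.8,\,0.1,\,0.1),\quad f_1=(0.2,\,0.4,\,0.4).
$$

**Proposition III.1.** *These classes are convex, compact and disjoint. For every $\theta\in[3/7,4/7]$, the densities*

$$
\hat g_0=\big(0.7,\ 0.3\,\theta,\ 0.3(1-\theta)\big),\qquad
\hat g_1=\big(0.3,\ 0.7\,\theta,\ 0.7(1-\theta)\big)
$$

*are LFDs of an FMR test, and they maximize $D_u$ for all $u\in(0,1)$.*

*Proof:* The classes are closed balls in the probability simplex, hence convex and compact. Their members satisfy

$$
G_0[\{1\}]\ge0.7,\qquad G_1[\{1\}]\le0.3, \tag{9}
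$$

so they are disjoint. The only negative entry of $\hat g_0-f_0$ is $-0.1$, and the only positive entry of $\hat g_1-f_1$ is $0.1$. Thus $\hat G_j\in\mathscr G_j$.

For every $\theta$, the LRF is $\hat l=(3/7,\,7/3,\,7/3)$. The only nontrivial event of the form $\{\hat l<t\}$ is $\{1\}$, and for this event (2) is exactly (9). The claims follow from the Appendix and Theorem II.1. $\blacksquare$

*Remark III.1.* The maximum of $D_u$ is positive here, so all hypotheses of [2, Lemma II.8] hold, yet there is a continuum of maximizers. The proof of that lemma relies on strict concavity of $(g_0,g_1)\mapsto g_1^ug_0^{1-u}$, but this function is linear along rays. The validity of [2, Theorem II.7] is unaffected, because uniqueness is assumed there. That theorem does not cover the present example, whereas Theorem II.3 does.

## IV. Conclusion

The agreement of finite-sample and asymptotically minimax robust tests has been proved in two steps. Stochastic ordering bounds two moments of the robust likelihood ratio, and the arithmetic–geometric mean inequality bounds the $u$-affinity by these moments. The case of equality shows that, when an FMR test exists, the maximizers of any single $u$-affinity are exactly the least favorable pairs.

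## Appendix: SMR Implies FMR

The result is due to Huber [3]. Assume (2), and change the distribution of the independent observations from $G_j$ to $\hat G_j$ one coordinate at a time. When $Y_k$ is changed, condition on $z=\sum_{i\ne k}X_i$.

If $z$ is finite, the event $\{S_n<t\}$ becomes $\{\hat l(Y_k)<e^{nt-z}\}$. By (2), its probability does not increase for $j=0$ and does not decrease for $j=1$. If $z$ is infinite, then almost surely $S_n=-\infty$ for $j=0$ and $S_n=+\infty$ for $j=1$, both before and after the change. Averaging over $z$ and combining the $n$ steps gives (3). $\blacksquare$
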